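# The Convex B-Learner: Convexity Characterizes Valid and Sharp Learning of Causal Bounds Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects estimated from observational data are only as credible as the limits placed on hidden confounding. Under one such limit, the marginal sensitivity model, the B-Learner of Oprescu et al. (2023) learns bounds on the conditional average treatment effect (CATE) that are valid, sharp, efficient and robust. We determine which sensitivity models admit such a learner, among all closed constraints on the distribution of the hidden odds ratio. For every *convex* model, we construct a pseudo-outcome that stays valid under arbitrary errors in the outcome model and has second-order bias for the sharp bound. The constants do not depend on the model. The resulting learner has quasi-oracle rates. Its average is semiparametrically efficient, and it is minimax optimal over every symmetric class of first-stage errors, up to a factor of 24 and an $n^{-1/2}$ term. Conversely, with continuous covariates, the best limit of an always-valid procedure in any model is exactly the sharp bound of the model's convex hull. Under Rosenbaum's model, this makes validity and sharpness incompatible whenever the outcome densities are bounded above and below. Finally, a convex model allows double robustness exactly when it contains a strongest confounder.

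## 1 Introduction

Doctors and policy makers often have to judge who benefits from a treatment using records in which treatment was not randomized. An unrecorded variable may then drive both treatment and outcome. A sensitivity model limits the influence of that variable and turns the causal effect into a range of possible values. Analysts choose these models for substantive reasons. One may cap the hidden odds ratio for every patient, another may limit it on average, and a third may allow a small group to be badly confounded.

For Tan's (2006) marginal sensitivity model (MSM), Oprescu et al. (2023), building on Dorn et al. (2025), showed that the endpoints of this range can be learned with four properties. Their estimates are *valid*: a wrong outcome model makes them conservative. They are *sharp*: a correct outcome model makes them exact. They are *efficient*, because first-stage errors matter only at second order, and *robust*, because one nuisance can compensate for another.

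Their argument uses a closed form that is special to the MSM. In a general model, the worst confounder solves an infinite-dimensional problem that couples the two treatment arms and depends on the unknown distribution. We ask which models still have the four properties, and give the following answer.

1. **Convexity is sufficient.** One meta-learner is valid, sharp and quasi-oracle in every convex model, even with unbounded odds ratios (Theorem 1, Corollaries 1 and 2). It needs no margin condition and no smoothness of the constraints.
2. **The learner is optimal.** In every convex model, no estimator of the average bound makes substantially better use of the same first stage (Theorem 2).
3. **Double robustness needs more.** A convex model allows it if and only if one confounder in the model is stronger than all the others (Corollary 3).
4. **Convexity is necessary.** Valid procedures can be sharp everywhere if and only if the model has the same bounds as a convex model (Theorem 3). Rosenbaum's (2002) model fails at every regular distribution, and at some it also rules out second-order bias (Theorem 4).

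The positive result may be unexpected, since the sharp bound is a maximum and maxima usually have kinks. Convexity of the model makes the bound concave in the outcome law, so it lies below a tangent. Freezing the fitted confounder gives a smooth function that lies below the bound and has the same tangent. The bound is trapped between the two.

**Related work.** Sharp MSM bounds are due to Dorn and Guo (2023), and double validity to Dorn et al. (2025). The approach has since been carried to networks (Schröder et al., 2026) and survival outcomes (Baitairian et al., 2026). For $f$-divergence models, Jin et al. (2022) give debiased estimators with one-sided validity for each arm, and note that combining the arms need not be sharp. Yadlowsky et al. (2022) give orthogonal arm-wise estimators under Rosenbaum's model. Frauen et al. (2024) compute plug-in bounds for a broad class of models. Qi and Xiong (2026) study when arm-wise bounds compose across several environments. These works do not characterize the models in which valid and sharp learning is possible.

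We borrow several ideas. Our pseudo-outcome mixes the variational formula of Rockafellar and Uryasev (2000) over quantile levels, in the spirit of Kusuoka (2001). Ji et al. (2023) obtain validity from estimated dual solutions in optimal transport problems. Acciaio and Svindland (2013) study concavity of risk measures in the distribution. The two-stage regression follows Kennedy (2023). Our optimality criterion is the structure-agnostic one of Balakrishnan et al. (2023), which Jin and Syrgkanis (2024) apply under unconfoundedness. Our lower bounds hide randomness inside a continuous covariate, as in Robins and Ritov (1997) and Barber (2020).

## 2 Background and setup

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$, where $X\in\mathbb R^d$, $A\in\{0,1\}$ and $Y=Y(A)$. The potential outcomes lie in $[0,1]$. A *full law* also includes a hidden variable $U$, taking values in a standard Borel space, with $A\perp (Y(0),Y(1))\mid X,U$. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, and its mean is the average treatment effect (ATE).

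Let $e_a(x)=P(A=a\mid X=x)\in(0,1)$ and $e=e_1$. Let $e(x,u)$ be the probability of treatment given $X=x$ and $U=u$. We put the hidden odds ratio on the scale $W\in[0,1]$ by setting
$$\frac{W}{1-W}=\frac{e(X,U)}{1-e(X,U)}\Big/\frac{e(X)}{1-e(X)} .$$
The *profile* $\nu_x$ of the confounder is the equally weighted average of the laws of $W$ in the two arms, given $X=x$. Write $w_1=w$ and $w_0=1-w$. By Bayes' rule, if the profile is $\nu$, then $W$ has law $\nu^a(dw)=2w_a\,\nu(dw)$ in arm $a$. In particular, $\nu$ has mean $1/2$. The likelihood ratio of the other arm to arm $a$ is $L_a=w_{1-a}/w_a$.

**Assumption 1.** Almost surely $\nu_X\in\mathcal N$. Here the *model* $\mathcal N$ is a nonempty, weakly closed set of probability measures on $[0,1]$ with mean $1/2$.

The standard models have this form.

- The MSM requires $L_1\in[\Lambda^{-1},\Lambda]$.
- The $f$-sensitivity model bounds the $f$-divergence between $\nu^0$ and $\nu^1$ in both directions.
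- Rosenbaum's model $\mathcal N_\Gamma$ requires $L_1\in[\lambda,\Gamma\lambda]$ for some $\lambda>0$.

The first two are convex sets. So is a tail constraint such as $\nu^1(L_1\notin[\Lambda^{-1},\Lambda])\le0.05$, and so is any intersection of convex models. We write $\overline{\mathcal N}$ for the closed convex hull of $\mathcal N$. An element of $\mathcal N$ is *strongest* if it dominates all the others in the convex order. This is Blackwell's (1953) order for how informative $U$ is about $A$.

**Remark 1.** Suppose a model holds given $X$ and an extra covariate that is independent of $A$ given $X$. Moving that covariate into $U$ averages the profiles. Convexity therefore says that the model survives dropping a covariate that does not predict treatment.

**Notation.** We treat upper bounds; lower bounds are in Appendix A. Set $V(1)=1-Y(1)$, $V(0)=Y(0)$ and $V=V(A)$, so that $\tau(x)=1-\mathbb E[V(0)+V(1)\mid X=x]$. Let $F_a$ be the law, or distribution function, of $V$ given $X=x$ and $A=a$. Let $\mu_a$ be its mean and $q_a$ its quantile function, with $q_a(0)=0$ and $q_a(1)=1$. We write $F=(F_0,F_1)$ and often suppress $x$. A law on $[0,1]$ is *regular* if it has a density bounded above and away from zero. The norm $\|\cdot\|$ is that of $L_2(P)$, and $\|\cdot\|_2$ is the Lebesgue $L_2$ norm.

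### 2.1 Properties of bound estimates

**Definition 1.** The *sharp bounds* $\tau^+(x)$ and $\theta_{\mathcal N}(P)$ are the largest CATE and the largest ATE among full laws that satisfy Assumption 1 and induce $P$.

**Valid estimates.** Fix the *design* $(P_X,e)$. A pseudo-outcome $\phi(Z)$ is *valid* if $\mathbb E[\phi\mid X]\ge\tau^+(X)$ for all outcome laws. To cover methods of any form, call a statistic $B_n$ *honest* at level $\alpha$ if $\Pr(B_n\ge\mathrm{ATE})\ge1-\alpha$ under every full law in the model with this design. A bounded valid pseudo-outcome gives an honest bound by Hoeffding's inequality.

**Sharp estimates.** An estimate is *sharp at $P$* if it converges in probability to the sharp bound under $P$.

**Efficient and robust estimates.** We want first-stage errors to enter at second order, and no more than is necessary. For a class $\mathcal U$ of observed laws, the benchmark is
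$$\mathrm{Risk}_n(\mathcal U)=\inf_{\tilde\theta}\ \sup_{P\in\mathcal U}\ \mathbb E_P|\tilde\theta-\theta_{\mathcal N}(P)| .$$

### 2.2 Identification of sharp bounds

For a profile $\nu$ and a law $G$ on $[0,1]$ with quantile function $q_G$, define
$$\sigma_a^\nu(\ell)=\nu^a(L_a>\ell),\qquad I_G(s)=\int_0^s q_G(u)\,du,\qquad \rho_a(\nu,G)=\int_0^\infty I_G\big(\sigma_a^\nu(\ell)\big)\,d\ell .$$
The function $\sigma_a^\nu$ is linear in $\nu$ and has integral at most $1$. Hence $\rho_a$ is convex in $\nu$ and lies in $[0,1]$. Let
$$J(\nu;e,F)=\sum_a e_{1-a}\,\rho_a(\nu,F_a).$$
The next lemma is a standard rearrangement argument, included to fix the estimand.

**Lemma 1 (Sharp bounds).** For every model, $\theta_{\mathcal N}(P)=\mathbb E\,\tau^+(X)$ and
$$\tau^+=T_{\mathcal N}(e,F):=1-\sum_a e_a\mu_a-\min_{\nu\in\mathcal N}J(\nu;e,F).$$
The minimum is lower semicontinuous in $(e,F)$, and a minimizer can be chosen measurably.

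## 3 Convex B-Learner: Pseudo-Outcome Regression for Any Convex Model

We find the worst confounder for the fitted distribution and then debias as if that confounder were known.

**Definition 2 (Pseudo-outcome).** Let $\hat e$ and $\hat q_a$ estimate the propensity and the quantile functions, and let $\hat F_a$ be the law with quantile function $\hat q_a$. At each $x$, let $\hat\nu$ minimize $J(\cdot\,;\hat e,\hat F)$ over $\mathcal N$. If $\mathcal N$ has a strongest element, take that element, which is a minimizer by Lemma 2 in Appendix B. Put $\hat\sigma_a=\sigma_a^{\hat\nu}$ and
$$\hat t_a(\ell)=\hat q_a(\hat\sigma_a(\ell)),\qquad R_a(v)=\int_0^\infty\big[\hat t_a(\ell)\hat\sigma_a(\ell)-(\hat t_a(\ell)-v)_+\big]\,d\ell .$$
Let $\hat\rho_a(x)$ estimate $\bar\rho_a(x)=\mathbb E[R_a(V)\mid X=x,A=a]$. The pseudo-outcome is
$$\phi(Z)=1-V-\hat\rho_{1-A}(X)-\frac{\hat e_{1-A}(X)}{\hat e_A(X)}\big(R_A(V)-\hat\rho_A(X)\big).$$

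Under the MSM, with $\hat q_a(0)=0$ and $\hat q_a(1)=1$, this is exactly the pseudo-outcome of Oprescu et al. (2023).

**Algorithm 1 (The convex B-Learner).**

1. Split the data into a fixed number $K\ge2$ of equal folds.
2. For each fold, fit the nuisances on the other folds and evaluate $\phi$ on this one.
3. Regress $\phi$ on $X$ within each fold.
4. Output the average $\hat\tau^+$ of the $K$ regressions and the average $\hat\theta$ of all the pseudo-outcomes.

**Nuisance estimation.** Any classifier and any conditional quantile or density estimator can be used. The function $\hat\rho_a$ can be a regression of $R_a(V)$ on $X$, or the plug-in value $\rho_a(\hat\nu,\hat F_a)$. In a convex model, finding $\hat\nu$ is a convex program.

## 4 Theoretical properties of the convex B-Learner

We bound the bias, derive rates, prove optimality, and then show that convexity is necessary. Proofs are deferred to Appendix B.

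### 4.1 Pseudo-outcome properties

With the nuisance estimates held fixed, the conditional bias is $\mathcal E(x)=\mathbb E[\phi\mid X=x]-\tau^+(x)$. The first-stage errors at $x$ are
$$\Delta=|\hat e-e|,\qquad r=\max_a|\hat\rho_a-\bar\rho_a|,\qquad \delta=\max_a\|(\hat q_a-q_a)\circ\hat\sigma_a\|_2 .$$

**Assumption 2 (Boundedness).** There are $\epsilon\in(0,1/2]$ and $M\ge1$ such that, for all $x$ and $a$:

1. $\hat e_a\ge\epsilon$;
2. $\hat q_a:[0,1]\to[0,1]$ is continuous and nondecreasing, with $\hat q_a(0)=0$;
3. $\int_0^\infty\hat t_a\le M$ and $|\hat\rho_a|\le M$.

This assumption concerns only the estimates, so the analyst can enforce it. The integral condition holds if the model bounds $L_a$ by $M$. It holds in every model if $\hat q_a(s)\le Ms$. The assumption implies $|R_a|\le M$ and $|\phi|\le3M/\epsilon$.

**Theorem 1 (Validity and orthogonality in every convex model).** Let $\mathcal N$ be convex and let Assumption 2 hold. Then $\mathcal E=D+\Pi$, where $|\Pi|\le2\Delta r/\epsilon$ and $D$ satisfies the following.

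(a) For arbitrary outcome laws, $D\ge-2\Delta$. In particular, $\phi$ is valid when $\hat e=e$. If $\mathcal N$ has a strongest element, then $D\ge0$ for every $\hat e$.

(b) If $e_a\ge\epsilon$ and $F_a$ has a density bounded by $M$ for $a=0,1$, then
$$-\frac{M^2}{\epsilon}\Delta^2-2M^{3/2}\Delta\,\delta\ \le\ D\ \le\ \frac M2\,\delta^2 .$$

Under the MSM, with $\hat q_a(1)=1$, the error $\delta^2$ is $\Lambda-\Lambda^{-1}$ times the squared error of a single quantile. Theorem 1 then has the form of the B-Learner's bias bound. In any model with $L_a\le\Lambda$, we have $\delta\le\sqrt\Lambda\,\max_a\sup|\hat q_a-q_a|$.

There is also a bound free of the model. Suppose the true and fitted densities $f_a,\hat f_a$ are at least $1/M$. By Cauchy–Schwarz,
$$|\hat q_a(s)-q_a(s)|\le M\,|(F_a-\hat F_a)(\hat q_a(s))|\le M^{3/2}\sqrt s\,\|\hat f_a-f_a\|_2 .$$
Since $\int\hat\sigma_a\le1$, this gives
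$$\delta\le M^{3/2}\max_a\|\hat f_a-f_a\|_2 .\tag{1}$$
With the plug-in $\hat\rho_a$, also $r\le M\max_a\|\hat f_a-f_a\|_2$. Thus one fitted distribution gives second-order bias in all convex models at once.

**Remark 2.** Exact optimization is unnecessary. For any $\hat\nu\in\mathcal N$, let $g=\sup_{\nu\in\mathcal N}\sum_a\hat e_{1-a}\int\hat t_a(\hat\sigma_a-\sigma_a^\nu)$, and add $g(X)$ to $\phi$. The same proof gives the bound $-2\Delta$ in (a) and both bounds in (b), with $g$ added to the upper one.

### 4.2 ERM-based estimators

**Corollary 1 (Quasi-oracle rates).** Assume the conditions of Theorem 1(b) on every fold. Let the second stage be least squares over a closed, convex, uniformly bounded class $\mathcal F$ containing $\tau^+$. Suppose its bracketing entropy satisfies $\log N_{[]}(u,\mathcal F,L_2(P))\lesssim u^{-p}$ with $0<p<2$. Then
$$\|\hat\tau^+-\tau^+\|\le O_p\big(n^{-1/(2+p)}\big)+C\max_{\text{folds}}\big\|\Delta r+\Delta^2+\delta^2\big\|,$$
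where $C$ depends only on $M$ and $\epsilon$.

The first term is the rate available with known nuisances.

**Corollary 2 (Efficiency).** Assume the conditions of Theorem 1(b) on every fold, and $f_a\ge1/M$. Suppose $\|\Delta\|$, $\|r\|$ and $\|\delta\|$ are $o_p(n^{-1/4})$. Let $\phi^*$ be the pseudo-outcome built from the true nuisances. Then
$$\sqrt n\,\big(\hat\theta-\theta_{\mathcal N}(P)\big)\rightsquigarrow N(0,\operatorname{Var}\phi^*),$$
and $\operatorname{Var}\phi^*$ is the nonparametric efficiency bound.

### 4.3 Optimality and robustness

When the first stage is slower, the bias dominates. We show that this bias is unavoidable, separately for each model and each first stage.

Fix $(\hat e,\hat F)$. An observed law has three errors: $e-\hat e$, $F_0-\hat F_0$ and $F_1-\hat F_1$. Let $\mathcal U$ be a class of observed laws with a common nonatomic $P_X$. Call $\mathcal U$ *symmetric* if it is closed under multiplying each error by its own measurable function of $x$ with values in $\{-1,0,1\}$. Such a class records the sizes of the errors but not their signs. For example, impose $|e-\hat e|\le\epsilon/2$ and $|f_a-\hat f_a|\le\hat f_a$, together with any $L_p$ bounds on the three errors.

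**Theorem 2 (Minimax optimality in every convex model).** Let $\mathcal N$ be convex. Fix a first stage satisfying Assumption 2, use the plug-in $\hat\rho_a$, and let $\hat\theta=n^{-1}\sum_i\phi(Z_i)$. For every symmetric class $\mathcal U$ and every $n$,
$$\sup_{P\in\mathcal U}\mathbb E_P|\hat\theta-\theta_{\mathcal N}(P)|\le24\,\mathrm{Risk}_n(\mathcal U)+\frac{3M}{\epsilon\sqrt n}.$$

The learner does not know $\mathcal U$, while its competitors do. The theorem applies to any subgroup by conditioning on it. Classes defined by smoothness in $x$ are not symmetric, and there higher-order methods can be faster (Kennedy et al., 2024).

Theorem 1 has a term $\Delta^2$ that is absent under the MSM. To see when it is needed, fix a nonatomic $P_X$. Let $\mathcal U(e^\circ,h,F)$ consist of the laws whose outcome laws equal $F$ at every $x$ and whose propensity is uniformly within $h$ of the constant $e^\circ$.

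**Corollary 3 (Double robustness).** Let $\mathcal N$ be convex.

(a) If $\mathcal N$ has a strongest element, then $\mathrm{Risk}_n(\mathcal U(e^\circ,h,F))=O(n^{-1/2})$ for every regular $F$ and every $h<\min(e^\circ,1-e^\circ)$.

(b) Otherwise there are a regular $F$, a compact interval $E\subset(0,1)$ and constants $c,C>0$ such that, for all small $h$ and all $n$,
$$c\,h^2\le\sup_{e^\circ\in E}\mathrm{Risk}_n(\mathcal U(e^\circ,h,F))\le C\,(h^2+n^{-1/2}).$$

In case (b), even exact knowledge of the outcome laws cannot compensate for a wrong propensity.

### 4.4 Necessity of convexity

**Theorem 3 (Valid methods learn the convex hull).** Let $\mathcal N$ be any model. Fix $\alpha\in(0,1)$ and a design with nonatomic $P_X$ and $\epsilon\le e\le1-\epsilon$. Let $P$ range over all observed laws with this design.

(a) Every bounded valid pseudo-outcome has conditional mean at least $T_{\overline{\mathcal N}}$. Every honest $B_n$ satisfies $P^n\big(B_n\ge\theta_{\overline{\mathcal N}}(P)\big)\ge1-\alpha$ for all $P$.

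(b) There is one sequence of honest bounds that converges in probability to $\theta_{\overline{\mathcal N}}(P)$ under every $P$.

Consequently, honest bounds can be sharp at $P$ if and only if $\theta_{\mathcal N}(P)=\theta_{\overline{\mathcal N}}(P)$. They can be sharp at every $P$, for every such design, if and only if $T_{\mathcal N}=T_{\mathcal C}$ for some convex model $\mathcal C$.

This theorem places no condition on the outcome laws, and the obstruction in (a) holds even though the propensity is known.

## 5 Examples

The MSM has a strongest element, namely the profile supported on the two extreme odds ratios. This explains why the B-Learner has all four properties.

The Kullback–Leibler model with a positive finite budget has no strongest element. The divergence is the integral of a strictly convex function of $w$. By strict Jensen's inequality, any profile that exhausts the budget would have to equal the strongest one. But many profiles exhaust it: take any sufficiently spread symmetric two-point law and mix it with the point mass at $1/2$.

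Rosenbaum's model behaves differently from both.

**Theorem 4 (Rosenbaum's model).** Let $\Gamma>1$.

(a) For every $e\in(0,1)$ and all regular $F_0,F_1$, we have $T_{\mathcal N_\Gamma}(e,F)<T_{\overline{\mathcal N}_\Gamma}(e,F)$. Hence, for the designs of Theorem 3, no honest bound is sharp at any $P$ with regular outcome laws.

(b) There are a regular $F$ and $c>0$ such that $\mathrm{Risk}_n(\mathcal U(1/2,h,F))\ge ch$ for all $n$ and all $h<1/2$.

This does not conflict with Yadlowsky et al. (2022), who target arm-wise bounds and assume accurate outcome nuisances. Nor does it conflict with exactly matched studies, which observe several units at the same covariate value. An analyst who wants validity under Rosenbaum's model can run the learner on $\overline{\mathcal N}_\Gamma$, and Theorem 3 shows that no valid method has a smaller limit.

The table collects these results. Its last column is the order of the minimax error, apart from $n^{-1/2}$, in the hardest regular cases where only the propensity is uncertain.

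| Model | Geometry | Honest and sharp? | Cost of propensity error $h$ |
|---|---|---|---|
| MSM | convex, with a strongest element | yes | $0$ |
| Kullback–Leibler | convex, without one | yes | $h^2$ |
| Rosenbaum | not convex | at no regular law | $h$ |

The rate $h$ in the last row is attained by plugging in, because $T_{\mathcal N}$ is Lipschitz in $e$.

## 6 Conclusion

The validity, sharpness and quasi-oracle rates of the B-Learner come from convexity of its sensitivity model. Its double robustness comes from the existence of a strongest confounder. Both conditions are also necessary in the senses made precise above, and one learner is optimal across all convex models. Our analysis assumes a binary treatment and bounded outcomes. It does not cover constraints that involve the unknown propensity itself, or budgets shared across covariate values.

## References

Acciaio, B. and Svindland, G. (2013). Are law-invariant risk functions concave on distributions? *Dependence Modeling*, 1.

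Baitairian, J.-B., Sebastien, B., Jreich, R., Katsahian, S. and Guilloux, A. (2026). Doubly valid and doubly sharp sensitivity analysis to unobserved confounding for survival outcomes. arXiv:2609.18713.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 14.

Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA*, 120.

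Frauen, D., Imrie, F., Curth, A., Melnychuk, V., Feuerriegel, S. and van der Schaar, M. (2024). A neural framework for generalized causal sensitivity analysis. *ICLR*.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 17.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Adv. Math. Econ.*, 3.

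Oprescu, M., Dorn, J., Ghoummaid, M., Jesson, A., Kallus, N. and Shalit, U. (2023). B-Learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*.

Qi, Y. and Xiong, X. (2026). The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk*, 2.

Rosenbaum, P. R. (2002). *Observational Studies*. Springer.

Schröder, M., Oprescu, M., Feuerriegel, S. and Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: A partial identification framework. arXiv:2602.03459.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA*, 101.

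van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.*, 50.

## A Results for CATE Lower Bounds

Replacing $Y$ by $1-Y$ negates the CATE and leaves the profile unchanged. Every result therefore holds for lower bounds, with the direction of validity reversed.

## B Proofs

### B.1 Identification and the convex order

**Proof of Lemma 1.** Condition on $X=x$. Let $P_a$ be the law of $U$ in arm $a$, and let $m_a(u)=\mathbb E[V(a)\mid U=u]\ge0$. By Bayes' rule, $L_aP_a$ is the part of $P_{1-a}$ that is absolutely continuous with respect to $P_a$. Thus
$$\mathbb E[V(a)\mid A=1-a]\ge\int m_aL_a\,dP_a=\int_0^\infty\mathbb E[V\,1\{L_a>\ell\}\mid A=a]\,d\ell\ge\rho_a(\nu_x,F_a).$$
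The last step holds because the integral of $V$ over an event of probability $s$ is at least $I_{F_a}(s)$. Hence $\tau\le1-\sum_ae_a\mu_a-J(\nu_x;e,F)$.

We next attain equality for any profile $\nu$. Let $\xi$ be uniform on $[0,1]$. For each $a$, set $V=q_a(\xi)$, and choose $W$ so that $w_a$ is the $\xi$-quantile of its law under $\nu^a$. Then $\{L_a>\ell\}=\{\xi<\sigma_a^\nu(\ell)\}$ almost surely. Let $k_a(\cdot\mid w)$ be the law of $V$ given $W=w$, and set it to the point mass at $0$ when $w_a=0$. Now draw
$$A\sim\mathrm{Bernoulli}(e),\qquad U=W\sim\nu^A,\qquad V(a)\sim k_a(\cdot\mid W)\ \text{ independently for }a=0,1.\tag{2}$$
This law is unconfounded given $U$, has profile $\nu$, induces $(e,F)$, and makes both inequalities above equalities.

Finally, $\{L_a>\ell\}=\{w_a<1/(1+\ell)\}$ is open in $[0,1]$, so $\sigma_a^\nu(\ell)$ is lower semicontinuous in $\nu$. Weak convergence of $G$ gives uniform convergence of the continuous nondecreasing functions $I_G$. By Fatou's lemma, $J$ is jointly lower semicontinuous. Minimizing such a function over a compact metric space gives a lower semicontinuous value and a Borel minimizer (Bertsekas and Shreve, 1978, Proposition 7.33). Applying (2) to this minimizer at each $x$ attains both bounds. ∎

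**Lemma 2.** Fix $a$. A profile $\nu'$ dominates $\nu$ in the convex order if and only if $\rho_a(\nu',G)\le\rho_a(\nu,G)$ for all $G$. It suffices to check regular $G$.

*Proof.* Let $C_\nu(\ell)=\int_0^\ell\sigma_a^\nu=2\int\min(w_{1-a},\ell w_a)\,d\nu$. The integrand is concave and piecewise linear with one kink, and the kink ranges over $(0,1)$ as $\ell$ varies. The two profiles have equal means, so domination is equivalent to $C_{\nu'}\le C_\nu$.

For $p\in[0,1]$, put
$$C_\nu^*(p)=\int_0^\infty(\sigma_a^\nu-p)_+\,d\ell=\sup_{\ell\ge0}\{C_\nu(\ell)-p\ell\}.$$
Since $C_\nu(\ell)=\min_{p\in[0,1]}\{C_\nu^*(p)+p\ell\}$, domination is also equivalent to $C_{\nu'}^*\le C_\nu^*$.

From $I_G(s)=\int_0^1(s-G(v))_+dv$ we get $\rho_a(\nu,G)=\int_0^1C_\nu^*(G(v))\,dv$. This equals $C^*_\nu(p)$ when $G$ has mass $p$ at $0$ and mass $1-p$ at $1$, which proves the equivalence. The function $C_\nu^*$ is bounded and continuous, and regular laws are weakly dense, so regular laws suffice. ∎

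### B.2 Guarantees for the learner

**Proof of Theorem 1.** Fix $x$, and let $\nu^*$ minimize $J(\cdot\,;e,F)$.

*Step 1: decomposition.* Taking the conditional mean of $\phi$ gives $\mathcal E=D+\Pi$, where
$$D=\sum_ae_{1-a}\big[\rho_a(\nu^*,F_a)-\bar\rho_a\big],\qquad \Pi=\sum_a\frac{\hat e_a-e_a}{\hat e_a}(\bar\rho_a-\hat\rho_a).\tag{3}$$
The bound on $\Pi$ is immediate.

We have $\mathbb E[(t-V)_+\mid A=a]=\int_0^tF_a$ and $I_{F_a}(s)=sq_a(s)-\int_0^{q_a(s)}F_a$. Therefore
$$\gamma_a(s,t):=I_{F_a}(s)-ts+\int_0^tF_a(v)\,dv=\int_{q_a(s)}^t(F_a(v)-s)\,dv\ \ge0 .$$
For any profile $\nu$, it follows that $\rho_a(\nu,F_a)-\bar\rho_a=G_a(\nu)+H_a(\nu)$, where
$$G_a(\nu)=\int_0^\infty\gamma_a(\sigma_a^\nu,\hat t_a)\,d\ell\ge0,\qquad H_a(\nu)=\int_0^\infty\hat t_a\,(\sigma_a^\nu-\hat\sigma_a)\,d\ell\in[-1,1].$$
When $F_a=\hat F_a$, both terms vanish at $\hat\nu$. Thus $\int R_a\,d\hat F_a=\rho_a(\hat\nu,\hat F_a)$.

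*Step 2: convexity.* For $\nu\in\mathcal N$, the segment from $\hat\nu$ to $\nu$ lies in $\mathcal N$. So the one-sided derivative of $J(\cdot\,;\hat e,\hat F)$ at $\hat\nu$ along this segment is nonnegative. The function $I_{\hat F_a}$ has the continuous derivative $\hat q_a\in[0,1]$, and the difference quotients are dominated by the integrable function $|\sigma_a^\nu-\hat\sigma_a|$. Differentiating under the integral gives
$$\sum_a\hat e_{1-a}H_a(\nu)\ge0\qquad\text{for all }\nu\in\mathcal N.\tag{4}$$
This inequality does not involve the true distribution. Write $G_a,H_a,\sigma_a^*$ for the values at $\nu^*$. Then (4) yields
$$D\ge\sum_ae_{1-a}G_a-\Delta\sum_a|H_a|\ge-2\Delta.\tag{5}$$
A strongest $\hat\nu$ minimizes each $\rho_a(\cdot,\hat F_a)$ separately, by Lemma 2. The same differentiation then gives $H_a\ge0$ for each $a$, so $D\ge0$. This proves (a).

*Step 3: upper bound.* Under the conditions of (b), $F_a$ is $M$-Lipschitz and $F_a(q_a(s))=s$. Hence
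$$\frac{(F_a(t)-s)^2}{2M}\le\gamma_a(s,t)\le\frac M2\,(t-q_a(s))^2.\tag{6}$$
The left inequality follows by inserting the factor $f_a/M\le1$ in the integral for $\gamma_a$. Since $\nu^*$ is optimal and $H_a(\hat\nu)=0$,
$$D\le\sum_ae_{1-a}G_a(\hat\nu)\le\frac M2\delta^2 .$$

*Step 4: lower bound.* By (6) and the Lipschitz property,
$$\|\sigma_a^*-\hat\sigma_a\|_2\le\|\sigma_a^*-F_a(\hat t_a)\|_2+\|F_a(\hat t_a)-\hat\sigma_a\|_2\le\sqrt{2MG_a}+M\delta.\tag{7}$$
Also $\|\hat t_a\|_2^2\le\int\hat t_a\le M$. Cauchy–Schwarz gives $|H_a|\le M\sqrt{2G_a}+M^{3/2}\delta$. Substituting in (5),
$$D\ge\sum_a\big(\epsilon G_a-\Delta M\sqrt{2G_a}\big)-2M^{3/2}\Delta\delta.\tag{8}$$
Each summand is at least $-M^2\Delta^2/(2\epsilon)$, which proves (b). ∎

**Proof of Corollary 1.** Fix a fold and condition on the others. The responses are then i.i.d. and bounded, with regression function $\tau^++\mathcal E$. Let $f^\circ$ be its $L_2(P)$ projection onto $\mathcal F$. Projection onto a convex set is nonexpansive, so $\|f^\circ-\tau^+\|\le\|\mathcal E\|$.

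By convexity, the excess squared loss of $f\in\mathcal F$ over $f^\circ$ is at least $\|f-f^\circ\|^2$. The loss is Lipschitz on the relevant bounded range, and the bracketing integral at radius $u$ is $O(u^{1-p/2})$. Under these conditions, least squares converges to $f^\circ$ at the rate $u_n$ solving $u_n^{1-p/2}=\sqrt n\,u_n^2$ (van der Vaart and Wellner, 1996, Theorem 3.4.1 and Lemma 3.4.2). That rate is $n^{-1/(2+p)}$. Average over the folds and apply Theorem 1. ∎

**Proof of Corollary 2.** The true nuisances satisfy Assumption 2, because $q_a(s)\le Ms$. The minimizer $\nu^*$ is unique, because $I_{F_1}$ is strictly convex and $\sigma_1^\nu$ determines $\nu$. Let $t_a^*=q_a\circ\sigma_a^*$, let $R_a^*$ be the corresponding function in Definition 2, and put $u=\Delta+\delta$. Implicit constants depend on $M$ and $\epsilon$.

Combining (8) with $D\le M\delta^2/2$ gives $G_a\lesssim u^2$. By (7), $\|\hat\sigma_a-\sigma_a^*\|_2\lesssim u$. The lower bound on the density gives $\gamma_a(s,t)\ge(t-q_a(s))^2/(2M)$, so $\|\hat t_a-t_a^*\|_2\lesssim u$ as well. Thus $|\int(\hat t_a\hat\sigma_a-t_a^*\sigma_a^*)|\lesssim u$.

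Both $\hat t_a$ and $t_a^*$ are nonincreasing with integral at most $M$, so both are at most $v$ when $\ell\ge M/v$. Hence
$$\Big|\int_0^\infty\big[(\hat t_a-v)_+-(t_a^*-v)_+\big]\,d\ell\Big|\lesssim\min(1,u/\sqrt v).$$
Integrating against the bounded density gives $\int(R_a-R_a^*)^2dF_a\lesssim u+u^2$. It follows that $\|\phi-\phi^*\|=o_p(1)$.

Given the other folds, the average of $\phi-\phi^*$ over a fold therefore has variance $o_p(1/n)$. By Theorem 1, its mean is $o_p(n^{-1/2})$. So $\hat\theta=n^{-1}\sum_i\phi^*(Z_i)+o_p(n^{-1/2})$, and the limit law follows.

For efficiency, let $dP_h=(1+hg)\,dP$ with $g$ bounded and centered. Apply Theorem 1 and (1) to $P_h$, using the nuisances of $P$ as estimates and the constants $\epsilon/2$ and $2M$. All three errors are $O(h)$, so $\theta_{\mathcal N}(P_h)=\mathbb E_{P_h}\phi^*+O(h^2)$. Such scores $g$ are dense among centered functions in $L_2(P)$. Thus $\phi^*-\theta_{\mathcal N}(P)$ is the efficient influence function. ∎

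### B.3 Lower bounds and converses

A *family* is a measurable collection $P_{x,\omega}$ of laws of $(A,Y)$, indexed by $x$ and $\omega\in[0,1]$. Its *average* $\bar P$ has covariate law $P_X$ and conditional law $\int_0^1P_{x,\omega}\,d\omega$. A *selection* has covariate law $P_X$ and conditional law $P_{x,\omega(x)}$ for a measurable function $\omega(\cdot)$.

**Lemma 3.** Let $P_X$ be nonatomic and fix $n$.

(a) Given a family and a bounded measurable $g(x,\omega)$, there is a sequence of random selections with two properties. The marginal law of the sample converges to $\bar P^n$ in total variation. Also, $\int g(x,\omega(x))\,dP_X$ converges in probability to $\iint g\,d\omega\,dP_X$.

(b) Suppose two families have the same average and all their selections lie in $\mathcal U$. Then their values of $\iint T_{\mathcal N}(P_{x,\omega})\,d\omega\,dP_X$ differ by at most $2\,\mathrm{Risk}_n(\mathcal U)$.

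*Proof.* Partition the covariate space into $m$ cells of probability $1/m$. Let $\omega(\cdot)$ take an independent uniform value on each cell. The sampled covariates fall in distinct cells except with probability at most $n^2/m$. Given such covariates, the remaining data have the same law as under $\bar P^n$. The random integral has the stated mean and variance at most $\sup g^2/m$. Letting $m\to\infty$ proves (a).

For (b), we may restrict to estimators $\tilde\theta$ with values in $[-1,1]$. Let $\bar T$ be either of the two values. Applying (a) with $g=T_{\mathcal N}(P_{x,\omega})$ shows that $\mathbb E_{\bar P}|\tilde\theta-\bar T|$ is at most the maximal risk of $\tilde\theta$ over $\mathcal U$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 2.** Write $\mathsf R=\mathrm{Risk}_n(\mathcal U)$ and fix $P\in\mathcal U$. We work with conditional laws given $X=x$. For such a law $P'$, let $b(P')=\mathbb E_{P'}\phi-T_{\mathcal N}(P')$ be the conditional bias. Its first term is linear in $P'$, so Lemma 3(b) also holds with $b$ in place of $T_{\mathcal N}$.

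Let $\hat P$ be the fitted law $(\hat e,\hat F)$. Let $P^e$ keep only the propensity error of $P$. For $a=0,1$, let $P^a$ keep only the outcome error in arm $a$. Then:

- $b(\hat P)=0$, by (3);
- $b(P^a)\ge0$, by Theorem 1(a);
- $b(P^e)\le0$, because in (3) we have $\Pi=0$ and $D=\min_\nu J(\nu;e,\hat F)-J(\hat\nu;e,\hat F)$.

The same signs hold when the errors are reversed. Each of $P^e,P^0,P^1$ averages with its reversal to $\hat P$. By symmetry of $\mathcal U$, all the resulting selections lie in $\mathcal U$. Lemma 3(b) and the signs therefore give
$$0\le\mathbb E\,b(P^a)\le4\mathsf R,\qquad-4\mathsf R\le\mathbb E\,b(P^e)\le0,$$
where $\mathbb E$ averages over $X$.

Put $c_a=e_a/\hat e_a$. The reversed propensity $2\hat e_a-e_a$ is positive, so $c_a\le2$. One of the two ratios is at most $1$, so $c_0+c_1\le3$. As measures, $P-P^e=\sum_ac_a(P^a-\hat P)$. Hence
$$\tfrac14P+\tfrac34\hat P=\tfrac14\big[P^e+c_0P^0+c_1P^1+(3-c_0-c_1)\hat P\big].$$
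Both sides are averages of families whose selections lie in $\mathcal U$. By Lemma 3(b),
$$\big|\mathbb E\big[b(P)-b(P^e)-c_0b(P^0)-c_1b(P^1)\big]\big|\le8\mathsf R .$$
Thus $-12\mathsf R\le\mathbb E\,b(P)\le24\mathsf R$. The standard deviation of $\hat\theta$ is at most $3M/(\epsilon\sqrt n)$. ∎

**Proof of Corollary 3.** Use $\hat e=e^\circ$, $\hat F=F$ and the plug-in $\hat\rho_a$, so that $r=\delta=0$. Theorem 1 gives (a) and the upper bound in (b).

The function $e\mapsto T_{\mathcal N}(e,F)$ is convex and extends continuously to $[0,1]$. Suppose it is affine for every regular $F$. Comparing $e=1/2$ with the two endpoints shows that one profile minimizes both $\rho_0(\cdot,F_0)$ and $\rho_1(\cdot,F_1)$. Fix a regular $F_1$. By strict convexity, $\rho_1(\cdot,F_1)$ has a unique minimizer over $\mathcal N$. That profile must then minimize $\rho_0(\cdot,F_0)$ for every regular $F_0$, so it is strongest by Lemma 2.

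In case (b), there is therefore a regular $F$ for which $T=T_{\mathcal N}(\cdot,F)$ is not affine. Choose $E=[m-l,m+l]\subset(0,1)$ with
$$\eta:=\tfrac12[T(m-l)+T(m+l)]-T(m)>0.$$
Let $k=\lceil1/h\rceil$, $y_j=m+jl/k$ and $d_j=\frac12[T(y_{j-1})+T(y_{j+1})]-T(y_j)$. Telescoping gives $\eta=\sum_{|j|<k}(k-|j|)d_j$. The weights sum to $k^2$, so some $d_j\ge\eta/k^2\ge\eta h^2/4$.

Apply Lemma 3(b) to the constant propensity $y_j$ and the equal mixture of the propensities $y_{j-1}$ and $y_{j+1}$. It gives $\mathrm{Risk}_n(\mathcal U(y_j,h,F))\ge\eta h^2/8$. ∎

**Proof of Theorem 3.** (a) Let $\nu_x$ minimize $J$ over $\overline{\mathcal N}$. The barycenter map sends the compact metric space of probability measures on $\mathcal N$ continuously onto $\overline{\mathcal N}$, so it has a Borel right inverse. We can therefore write $\nu_x=\int_0^1\nu_{x,\omega}\,d\omega$ with jointly measurable $\nu_{x,\omega}\in\mathcal N$.

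Take the kernels $k_a$ that (2) uses for $\nu_x$. Run (2) with these same kernels, but with $\nu_{x,\omega}$ in place of $\nu_x$. The resulting law has propensity $e(x)$ and a profile in $\mathcal N$. Let $P_{x,\omega}$ be its observed law and $g(x,\omega)$ its treatment effect. For fixed kernels, (2) is linear in the profile. So this family has average $P$, and
$$\int_0^1g(x,\omega)\,d\omega=T_{\overline{\mathcal N}}(e,F).$$

A valid pseudo-outcome has mean at least $g(x,\omega)$ under $P_{x,\omega}$. Integrating over $\omega$ proves the first claim.

An honest $B_n$ covers $\int g(x,\omega(x))\,dP_X$ with probability at least $1-\alpha$ under every selection. By Lemma 3(a), $P^n(B_n\ge\theta_{\overline{\mathcal N}}(P)-\eta)\ge1-\alpha$ for every $\eta>0$. Let $\eta\downarrow0$.

(b) On the first half of the sample, estimate $F_a$ by the empirical law $\tilde F_a$ of the $\lceil\sqrt n\rceil$ nearest neighbors in arm $a$. Break ties at random, and use any fixed law if the arm has too few units. Nearest-neighbor regression with a bounded response is $L_1$-consistent under every distribution (Stone, 1977). Apply this to $1\{V\le v\}$, integrate over $v$, and use overlap. We obtain $\mathbb E\,d_n(X)\to0$, where
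$$d_n=\max_a\int_0^1|\tilde F_a-F_a|=\max_a\int_0^1|\tilde q_a-q_a| .$$

For each $h\in\{2^{-1},\dots,2^{-n}\}$, set
$$\hat q_a(s)=\frac1h\int_{(s-h)_+}^s(\tilde q_a(u)-h)_+\,du .$$
This function is continuous and nondecreasing. It satisfies $\hat q_a(s)\le s/h$, $\hat q_a\le(\tilde q_a-h)_+$ and $\int|\hat q_a-\tilde q_a|\le2h$. Form the pseudo-outcome $\phi_h$ for $\overline{\mathcal N}$, with $\hat e=e$ and $\hat\rho_a=0$. Assumption 2 holds with $M=1/h$. Let $\bar\phi_h$ be its average over the remaining $n'$ observations, and define
$$B_n=\min_h\Big\{\bar\phi_h+\frac{6}{h\epsilon}\sqrt{\frac{\log(n^2/\alpha)}{2n'}}\Big\}.$$
Theorem 1(a), Hoeffding's inequality and a union bound give $P^n(B_n<\theta_{\overline{\mathcal N}}(P))\le\alpha/n$. In particular, $B_n$ is honest.

It remains to bound $B_n$ from above. The function $R_a$ is nondecreasing, with oscillation at most $1/h$. For uniform $\xi$, the event $\hat q_a(\xi)>q_a(\xi)$ forces $\tilde q_a(\xi)-q_a(\xi)>h$, so it has probability at most $d_n/h$. Hence
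$$\bar\rho_a\ge\int R_a\,d\hat F_a-d_n/h^2=\rho_a(\hat\nu,\hat F_a)-d_n/h^2 .$$
Write $J^*(F)=\min_{\nu\in\overline{\mathcal N}}J(\nu;e,F)$. By (3),
$$0\le\mathcal E\le J^*(F)-J^*(\hat F)+d_n/h^2 .$$

Let $\psi_x(u)\in[0,1]$ be the largest decrease in $J^*$ when each quantile function moves by at most $u$ in $L_1$. Lower semicontinuity gives $\psi_x(u)\to0$ as $u\downarrow0$. Since $\int|\hat q_a-q_a|\le2h+d_n$, for fixed $h$ we have
$$\limsup_n\mathbb E\,\mathcal E(X)\le\mathbb E\,\psi_X(3h).$$
The right side tends to $0$ with $h$. For fixed $h$, the sampling error and the Hoeffding margin also vanish. Markov's inequality now gives $P^n(B_n>\theta_{\overline{\mathcal N}}(P)+\eta)\to0$ for every $\eta>0$, which proves (b).

The criterion at a single $P$ follows from (a) and (b). If it holds for every design and every $P$, taking $(e,F)$ constant in $x$ gives $T_{\mathcal N}=T_{\overline{\mathcal N}}$. Conversely, if $T_{\mathcal N}=T_{\mathcal C}$ with $\mathcal C$ convex, the bound from (b) for $\mathcal C$ is honest and sharp for $\mathcal N$. ∎

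**Proof of Theorem 4.** In $\mathcal N_\Gamma$, the ratio $L_1$ has mean one in arm $1$. So we may write $\lambda=1/z$ with $z\in[1,\Gamma]$. For fixed $z$, the strongest profile $\nu_z$ puts $L_1$ at the two endpoints. In arm $1$, it equals $\Gamma/z$ with probability $s(z)=(z-1)/(\Gamma-1)$, and $1/z$ otherwise. In arm $0$, the ratio $L_0$ has the same description with $\Gamma/z$ in place of $z$. By Lemma 2,
$$\min_{\mathcal N_\Gamma}J=\min_{z\in[1,\Gamma]}\big[e_0\,\varrho(z,F_1)+e_1\,\varrho(\Gamma/z,F_0)\big],\qquad\varrho(z,G)=\frac{I_G(1)+(\Gamma-1)I_G(s(z))}{z}.$$

(a) For regular $G$, the value $\varrho(z,G)$ equals the mean of $G$ at $z\in\{1,\Gamma\}$ and is strictly smaller in between. Any minimizer $z^*$ is therefore interior. If the two bounds were equal, $\nu_{z^*}$ would minimize $J$ over $\overline{\mathcal N}_\Gamma$. Then (4) would hold with the true nuisances and $\hat\nu=\nu_{z^*}$.

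Let $l_a<u_a$ be the two values of $L_a$ under $\nu_{z^*}$. The function $\hat t_a$ equals $1$ on $[0,l_a)$, a constant in $(0,1)$ on $[l_a,u_a)$, and $0$ afterwards. So $c_a(L)=\int_0^L\hat t_a$ agrees with an affine function $m_a$ on $[l_a,u_a]$ and lies strictly below it elsewhere.

Take any interior $z\ne z^*$. Under both profiles, $L_a$ has mean one in arm $a$. Hence
$$H_a(\nu_z)=\int c_a(L_a)\,d\nu_z^a-m_a(1)=\int(c_a-m_a)(L_a)\,d\nu_z^a .$$
Under $\nu_z^a$, one atom of $L_a$ lies outside $[l_a,u_a]$. Thus $H_a(\nu_z)<0$ for both $a$, contradicting (4). The statement about honest bounds follows from Theorem 3.

(b) Let $G^\circ$ have mass $p$ at $0$ and mass $1-p$ at $1$. Choose $p>0$ so small that $z_p=1+(\Gamma-1)p<\sqrt\Gamma$. Then
$$\varrho(z,G^\circ)=\begin{cases}(1-p)/z,&z\le z_p,\\[2pt] 1-\Gamma p/z,&z\ge z_p.\end{cases}$$
The sum $\varrho(z,G^\circ)+\varrho(\Gamma/z,G^\circ)$ is strictly decreasing on $[1,z_p]$, strictly increasing on $[z_p,\sqrt\Gamma]$, and invariant under $z\mapsto\Gamma/z$. Its only minimizers are $z_p$ and $\Gamma/z_p$. At either one, the two summands are $1-\Gamma p/z_p$ and $1-pz_p$, which differ.

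As $G\to G^\circ$ weakly, $\varrho(\cdot,G)$ converges uniformly. So some regular $G$ has a minimizer $z$ of the corresponding sum with
$$\eta:=|\varrho(z,G)-\varrho(\Gamma/z,G)|>0.$$
Take $F_0=F_1=G$. At $e=1/2$, both $z$ and $\Gamma/z$ are optimal. Using the better of the two at $e=1/2\pm h$ gives
$$T_{\mathcal N_\Gamma}(1/2\pm h,F)\ge T_{\mathcal N_\Gamma}(1/2,F)+\eta h .$$
Apply Lemma 3(b) to the constant propensity $1/2$ and the equal mixture of the propensities $1/2\pm h$. It gives $\mathrm{Risk}_n(\mathcal U(1/2,h,F))\ge\eta h/2$. ∎
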